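# Minimax Regret against Arbitrary Opponents in Zero-Sum Markov Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a player who learns an unknown zero-sum Markov game from one trajectory and never sees the opponent's actions. The opponent is arbitrary, and no hitting time assumption is made. For games with $S$ states, $A$ learner actions, discount factor $\gamma\in[0,1]$ and a value function of bounded span, we prove that the minimax regret against the value of the game after $T\ge SA$ rounds is

$$\widetilde\Theta\left(\sqrt{SAT\cdot\min\Big\{\tfrac1{1-\gamma},\;S,\;\big(\tfrac{T}{SA}\big)^{1/3}\Big\}}\right).$$

For episodic games with $K$ episodes, this closes the gap left by Tian et al. (2021), up to logarithmic factors and powers of the episode length. Their rate $(SA)^{1/3}K^{2/3}$ is optimal when $K\le S^4A$, and the optimal rate is $S\sqrt{AK}$ afterwards. The algorithm attaining the latter rate takes exponential time. We also give polynomial-time algorithms with regret of order $\sqrt{SAT}$ for any fixed $\gamma<1$, and of order $S^{3/2}\sqrt{AK}$ for episodic games.

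## 1 Introduction

In a zero-sum Markov game, two players with opposite interests jointly steer a controlled Markov chain (Shapley, 1953; Littman, 1994). A learner is *uncoupled* if it uses only the visited states, its own actions and its own payoffs.

A line of work culminating in Cai et al. (2023) and Y. Zhang (2026) shows that uncoupled learners can converge to equilibrium along one trajectory. These last-iterate rates require both players to run the prescribed algorithm. They also require every state to be reached quickly under every policy pair. Against other opponents, Y. Zhang (2026) proves an asymptotic guarantee, provided that the opponent's policy converges.

An independent learner cannot enforce any of these conditions, so we remove them. The duality gap can then no longer be controlled, since the opponent may never play the action that exposes a weak policy. The learner can still try to earn the value of the game, and its cumulative shortfall is its *regret*.

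For episodic games, Tian et al. (2021) obtain regret of order $(SA)^{1/3}K^{2/3}$, while the lower bound inherited from Markov decision processes (MDPs) is $\sqrt{SAK}$. Liu et al. (2026) improve the upper bound for opponents who vary little, and their worst-case rate remains $K^{2/3}$. Appel and Kosoy (2025) obtain a $\sqrt K$ rate for episodic robust MDPs, without computational efficiency. For average rewards without irreducibility, Wei et al. (2017) obtain $T^{2/3}$ even when actions are observed. We therefore ask:

> *What is the optimal regret of an uncoupled learner in an unknown Markov game against an arbitrary opponent, and can a square-root rate be reached in polynomial time?*

**Our results.** Let $D$ bound the span of the value function, and set

$$H=\frac1{1-\gamma},\qquad M=\min\Big\{H,\;S,\;\Big(\frac T{SA}\Big)^{1/3}\Big\}.$$

We prove an upper bound of $\widetilde{\mathcal O}(D\sqrt{MSAT})$ (Theorem 1) and a lower bound of $\widetilde\Omega(\sqrt{MSAT})$ for $D=2$ (Theorem 2). The lower bound holds even if the opponent's actions are announced in advance. Theorem 3 gives the episodic rates and a polynomial-time $\sqrt K$ algorithm. In discounted games, one efficient learner also competes with the best response to a stationary opponent and finds equilibrium policies in self-play (Corollary 4).

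**Table 1.** Regret against arbitrary opponents. Logarithms and powers of the horizon or span are suppressed.

| Work | Setting | Opponent's actions | Regret |
|---|---|---|---|
| Wei et al. (2017) | average reward | observed | $\mathrm{poly}(S,A,B)\,T^{2/3}$ |
| Tian et al. (2021) | episodic | hidden | $(SA)^{1/3}T^{2/3}$ |
| Appel and Kosoy (2025), inefficient | episodic robust MDP | hidden | $\mathrm{poly}(S,A)\sqrt T$ |
| **Algorithm 1** | discounted | hidden | $\sqrt{SAT}$ |
| **Algorithm 2**, inefficient | average reward, episodic | hidden | $S\sqrt{AT}$ |
| **Algorithm 3** | episodic | hidden | $S^{3/2}\sqrt{AT}$ |
| **Lower bound** | average reward, episodic | observed | $\min\{S\sqrt{AT},(SA)^{1/3}T^{2/3}\}$ |

**Technical ideas.** An opponent can lower the payoffs at a state in many small steps, and an optimistic learner pays for a new statistical test at each step. Our lower bound turns this into a sequence of independent searches over $\Theta(SA)$ state-action pairs. Each search uses up only $O(\log S)$ states.

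To limit the number of searches, we give up optimism. Each candidate value function is checked at the state where it most exceeds the current estimate. A convex program chooses the estimate so that every state checks an equal share of the candidates. The opponent then cannot cause losses anywhere without refuting some of them.

## 2 Preliminaries

**Notation.** We write $[z]_+=\max\{z,0\}$ and $\operatorname{span}(v)=\max v-\min v$. The letters $C,c$ denote universal positive constants. Tildes hide polylogarithmic factors in the problem parameters and $1/\delta$.

**Zero-sum Markov games.** The state set $\mathcal S$ has size $S$. The learner maximizes and has an action set $\mathcal A$ of size $A\ge2$. The opponent has $B$ actions. The mean rewards $r(s,a,b)\in[0,1]$ and transitions $P(\cdot\mid s,a,b)$ are unknown, and our regret bounds do not require knowing $B$. For $\gamma\in[0,1]$, $v\in\mathbb R^{\mathcal S}$ and mixed actions $x,y$, put

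$$Q_v(s,x,y)=\mathbb E_{a\sim x,\,b\sim y}\Big[r(s,a,b)+\gamma\sum_{s'}P(s'\mid s,a,b)v(s')\Big].$$

**Uncoupled learning with trajectory feedback.** At round $t=0,\dots,T-1$, the players draw actions independently from mixed actions $x_t,y_t$. The opponent may choose $y_t$ using the entire history and full knowledge of the game. The learner sees its own action $a_t$, a reward $r_t\in[0,1]$ with conditional mean $r(s_t,a_t,b_t)$, and $s_{t+1}$. We write $\mathbb E_t$ for expectation given everything that precedes these draws.

**Assumption 1 (Bounded span).** For a known $D\ge1$, the Shapley equation

$$g^\star+h^\star(s)=\max_x\min_yQ_{h^\star}(s,x,y)\qquad(s\in\mathcal S)$$

has a solution with $g^\star\in\mathbb R$ and $h^\star\in[0,D]^{\mathcal S}$.

The value per round is $\rho^\star=g^\star+(1-\gamma)h^\star$. For $\gamma=1$, this is the long-run average value. For $\gamma<1$, it equals $(1-\gamma)V^\star$, where $V^\star$ is the discounted value. Thus **every discounted game satisfies the assumption with $D=H$**. A uniform hitting time bound $L$ permits $D=L+1$ (Y. Zhang, 2026, Appendix A.1).

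**Regret.** We define

$$\operatorname{Reg}_T=\sum_{t<T}\big(\rho^\star(s_t)-r_t\big).$$

Theorem 1 uses a stronger benchmark. A *certificate* consists of a stationary policy $x$, a scalar $g$ and a vector $h\in[0,D]^{\mathcal S}$ such that $\rho=g+(1-\gamma)h$ takes values in $[0,1]$ and

$$Q_h(s_t,x(s_t),y_t)\ge g+h(s_t)\qquad\text{for all }t<T.$$

It may be chosen in hindsight. Let $\overline{\operatorname{Reg}}_T$ be the supremum of $\sum_t(\rho(s_t)-r_t)$ over all certificates. Under Assumption 1, $\operatorname{Reg}_T\le\overline{\operatorname{Reg}}_T$.

**Episodic games.** Here the $S$ states are divided into $N$ layers. Each of $K$ episodes starts at a fixed state $s_\circ$ and visits the layers in order. If $V^\star$ is the undiscounted finite-horizon value and $Y_k$ is the total reward of episode $k$, the regret is $\sum_k(V^\star(s_\circ)-Y_k)$.

## 3 Algorithm Design

**From temporal differences to regret.** Each algorithm maintains a value estimate $v_t\in\mathbb R^{\mathcal S}$ and observes the temporal difference

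$$e_t=r_t+\gamma v_t(s_{t+1})-v_t(s_t).$$

Its mean when action $a$ is played is $\bar e_t(a)=Q_{v_t}(s_t,a,y_t)-v_t(s_t)$. We extend $\bar e_t$ linearly to mixed actions. Every vector $V$ satisfies

$$(1-\gamma)V(s_t)-r_t=(1-\gamma)(V-v_t)(s_t)-e_t+\gamma\big(v_t(s_{t+1})-v_t(s_t)\big).\tag{1}$$

The last term telescopes while $v_t$ is constant. It remains to control the underestimation of $V$ and the sum of the temporal differences. Algorithms 1 and 2 are stated for $\gamma<1$, and Lemma 5 reduces $\gamma=1$ to this case.

**Testing one state.** A *test* is a sequence of consecutive visits to one state. During a test, actions at that state are chosen by a fresh copy of EXP3-IX (Neu, 2015) with losses $(D+1-e_t)/(2D+2)$. After a test closes, the next visit opens a new one. The tolerance of a test is

$$\beta=C_0D\sqrt A\log(AT/\delta),$$

where $C_0$ is a sufficiently large universal constant.

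**Optimistic estimates.** By (1), an estimate above $V$ produces a credit in each round. When $H$ is small, this credit pays for most tests.

> **Algorithm 1 (Optimistic tests).** Start with $v\equiv H$. Close the test at $s$ as soon as its $n$ rounds satisfy $\sum e_t<-2\beta\sqrt n$. Then:
>
> 1. Compute $u=\frac1n\sum\big(r_t+\gamma v_t(s_{t+1})\big)+\beta/\sqrt n$, summing over the test.
> 2. Set $v(s)\leftarrow\min\{v(s),u\}$.
> 3. Set $v(s')\leftarrow\min\{v(s'),v(s)+D\}$ for every $s'$.

**Balanced estimates.** The credit vanishes as $\gamma\to1$, so we use a different rule for long horizons. Fix $\varepsilon\in(0,1]$ and set

$$W=D+3,\qquad J=\lceil\log_2(8S/\varepsilon)\rceil,\qquad\lambda=\frac{\varepsilon}{256\,SJAW^2}.$$

Let $\mathcal V$ contain the vectors in $[0,H]^{\mathcal S}$ with coordinates in $\lambda\mathbb Z$ and span at most $D+1$. A *candidate* is a pair $(U,\pi)\in\mathcal F=\mathcal V\times\mathcal A^{\mathcal S}$. Given $v$, define

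$$G(U)=(1-\gamma)\max_s[U(s)-v(s)]_+.$$

If $U$ is the value function, the learner can secure a mean temporal difference of $(1-\gamma)\max(U-v)$ at any state maximizing $U-v$. We check $U$ at those states.

To *balance* a distribution $p$ on $\mathcal F$ means to choose $v$, and for each $U$ a probability vector $\sigma_U$ supported on $\arg\max_s(U(s)-v(s))$, such that

$$\mathbb E_p[G(U)\sigma_U(s)]=\varepsilon/S\qquad\text{for every }s.\tag{2}$$

Lemma 8 shows that this is always possible.

> **Algorithm 2 (Balanced exponential weights).** Let $p_0$ be uniform on $\mathcal F$. At round $t$:
>
> 1. Balance $p_t$ if $t=0$, or if $\mathbb E_{p_t}[G(U)\sigma_U(s)]\notin[\varepsilon/(2S),2\varepsilon/S]$ for some $s$. Otherwise keep $v,G,\sigma$.
> 2. Choose $\tau_t\in\{2^{-i}:0\le i<J\}$ to maximize $\tau\,\mathbb E_{p_t}[\sigma_U(s_t)\mathbf 1\{G(U)\ge\tau\}]$. Set
> $$w_t(U)=\sigma_U(s_t)\mathbf 1\{G(U)\ge\tau_t\},\qquad q_t=\mathbb E_{p_t}w_t(U),\qquad\xi_t=2W\lambda/q_t.$$
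> 3. Play $x_t(a)=\mathbb E_{p_t}[w_t(U)\mathbf 1\{\pi(s_t)=a\}]/q_t$ and observe $e_t$.
> 4. Update $p_{t+1}\propto p_t\exp(\lambda Z_t)$, where
> $$\widehat\ell_t(a)=\frac{(W-e_t)\mathbf 1\{a_t=a\}}{x_t(a)+\xi_t},\qquad Z_t(U,\pi)=G(U)+\frac{w_t(U)}{q_t}\Big(W-\tau_t-\widehat\ell_t(\pi(s_t))\Big).$$

**Refining a grid.** For episodic games we can avoid enumerating candidates. Take $\gamma=1$, $D=N$ and $T=NK$, and let the estimate after the last layer be zero. Estimates descend along coarse grids, which are refined when the estimate at $s_\circ$ drops below a target. An outer search chooses the target. Set

$$F=S\lceil\log_2(NK)\rceil,\qquad R=N+2\beta(F+2)\sqrt{SNK}.$$

> **Algorithm 3 (Grid refinement).**
>
> *Inner procedure with target $g$.* Give each state the grid $\{0,N\}$ and the estimate $N$.
>
> 1. Close the test at $s$ as soon as $\sum e_t<-\beta\sqrt n$, and lower $v(s)$ to the next point of its grid.
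> 2. Before each episode, *restart* if $v(s_\circ)<g-N/K$. To restart, add to the grid of each state with $v(s)<N$ the midpoint between $v(s)$ and the next higher grid point. Then reset all estimates to $N$ and discard all open tests.
>
> *Outer search.* Start with $\bar g=N$ and proceed in *passes*. Stage $i=0,1,\dots$ of a pass runs a fresh inner procedure with target $g=\bar g-R2^{-i}$ for $2^i$ episodes. If the stage's shortfall $\sum_k(g-Y_k)$ exceeds $R$ after some episode, abort the pass, set $\bar g\leftarrow g$, and begin a new pass.

**Implementation.** Algorithms 1 and 3 need $O(SA)$ arithmetic operations per round in the worst case. Algorithm 2 takes time exponential in $S$.

## 4 Theoretical Guarantees

Throughout, $T\ge SA$ and $M=\min\{H,S,(T/(SA))^{1/3}\}$, with $H=\infty$ when $\gamma=1$.

**Theorem 1 (Upper bound).** *For every $\gamma\in[0,1]$, $D\ge1$ and $\delta\in(0,1)$, there is an uncoupled learner such that, in every game and against every opponent, with probability at least $1-\delta$,*

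$$\overline{\operatorname{Reg}}_T=\widetilde{\mathcal O}\big(D\sqrt{MSAT}\big).$$

**Theorem 2 (Lower bound).** *For every $\gamma\in[0,1]$ and every learner, there are a game satisfying Assumption 1 with $D=2$ and an opponent following a publicly known action sequence such that*

$$\mathbb E\operatorname{Reg}_T\ge\frac{c\sqrt{MSAT}}{\log(2S)}.$$

The bounds match in $S$, $A$, $T$ and $\gamma$. We do not claim that the dependence on $D$ is optimal.

**Theorem 3 (Episodic games).** *Let $K\ge SA$.*

1. *With probability at least $1-\delta$, the learner of Theorem 1 has regret*
$$\widetilde{\mathcal O}\big(\min\{N^{3/2}S\sqrt{AK},\;N^{5/3}(SA)^{1/3}K^{2/3}\}\big).$$
2. *If $S\ge16$ and $\log_2S\le N\le S/2$, every learner has worst-case expected regret*
$$\widetilde\Omega\big(\min\{S\sqrt{AK},\;(SA)^{1/3}K^{2/3}\}\big).$$
3. *With probability at least $1-\delta$, Algorithm 3 has regret $\widetilde{\mathcal O}\big((NS)^{3/2}\sqrt{AK}\big)$.*

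Taking $N=\lceil\log_2S\rceil$ in part 2 rules out every bound of the form $\widetilde{\mathcal O}(\mathrm{poly}(N)\sqrt{SAK})$. The single-agent rate is therefore unattainable.

**Corollary 4 (Rationality and self-play).** *Take any game with $\gamma<1$, and let $V^{x,y}$ be the discounted value of a stationary pair. Run Algorithm 1 with $D=H$. Each statement holds with probability at least $1-2\delta$.*

1. *Against a stationary opponent $y$,*
$$\sum_{t<T}\Big((1-\gamma)\max_xV^{x,y}(s_t)-r_t\Big)=\widetilde{\mathcal O}\big(H^{3/2}\sqrt{SAT}\big).$$
2. *If both players run the algorithm and know $A$ and $B$, they can maintain stationary policies $\widehat x_t,\widehat y_t$ without communication such that*
$$\frac1T\sum_{t<T}\Big(\max_xV^{x,\widehat y_t}(s_t)-\min_yV^{\widehat x_t,y}(s_t)\Big)=\widetilde{\mathcal O}\Big(H^{5/2}\sqrt{S(A+B)/T}\Big).$$

The policies in part 2 are averages over single tests, so this is not a last-iterate statement.

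**Proof sketch.** In Algorithm 1, a test either pays for itself or removes an $\Omega(1/H)$ fraction of the overestimation at its state. Each state thus has $\widetilde{\mathcal O}(H)$ costly tests. Running this algorithm with a smaller discount gives the $T^{2/3}$ regime.

In Algorithm 2, balancing makes the variance of the scores small enough for the term $-\tau_t$ to absorb it. What remains is $O(\varepsilon T+\log|\mathcal F|/\lambda)$, with $\log|\mathcal F|=\widetilde{\mathcal O}(S)$.

The lower bound hides one good path in a binary tree and replaces that path by new states after every phase. Appendices A–D contain the proofs.

## 5 Related Work

**Uncoupled learning.** Wei et al. (2021), Cai et al. (2023) and Y. Zhang (2026) study convergence in self-play under a uniform hitting time assumption. Without it, Cai et al. (2023) prove a weaker form of convergence along the trajectory at rate $t^{-1/10}$. Running an adversarial bandit algorithm at each state, as our tests do, originates in V-learning (Bai et al., 2020).

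**Learning against an opponent.** Competing with the value of the game goes back to Brafman and Tennenholtz (2002). With observed actions, Xie et al. (2020) obtain $\sqrt K$ regret at a polynomial cost in $B$. Our discounted criterion follows Liu and Su (2020). Our hindsight benchmark is an analogue of the empirical Nash value of Liu et al. (2026).

**Techniques.** Algorithm 2 builds on EXP4 (Auer et al., 2002) and implicit exploration (Neu, 2015). Its score draws on the betting estimator of Appel and Kosoy (2025) and the optimism term of T. Zhang (2022). Balancing is related to the centerpoints of Chen, Li and Yannakakis (2024), and grid refinement resembles online learning of rectangles (Chen and Maass, 1994). Span truncation appears in Fruit et al. (2018), and discount reduction in Wei et al. (2020). The lower bound uses path copying from persistent data structures (Driscoll et al., 1989).

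## 6 Conclusion

We determined the minimax regret of an uncoupled learner against an arbitrary opponent, up to logarithmic factors and the dependence on the span. In episodic and average-reward games, the exponent $2/3$ is optimal when states are numerous, and the exponent $1/2$ takes over with a linear dependence on $S$. The exact dependence on the span remains open, as does a polynomial-time algorithm with regret $S\sqrt{AT}$.

## Appendix A. Proof of Theorem 1

### A.1 Subsolutions and local tests

For a discount $\gamma<1$, call $V\in[0,H]^{\mathcal S}$ a *subsolution* if $\operatorname{span}(V)\le D$ and some stationary policy $x$ satisfies $Q_V(s_t,x(s_t),y_t)\ge V(s_t)$ for all $t<T$.

**Lemma 5 (Changing the discount).** *Let $0\le\gamma'\le\gamma$ and $\gamma'<1$. Every certificate for $\gamma$ yields a subsolution $V$ for $\gamma'$ with*

$$(1-\gamma')V\ge\rho-(\gamma-\gamma')D.$$

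*Proof.* Put $g'=g-(\gamma-\gamma')D$ and $\widetilde V=h+g'/(1-\gamma')$. Since $h\le D$, the certificate inequality remains true with $(\gamma',g')$ in place of $(\gamma,g)$. This is exactly the subsolution inequality for $\widetilde V$. Moreover,

$$(1-\gamma')\widetilde V=\rho-(\gamma-\gamma')(D-h)\in[\rho-(\gamma-\gamma')D,\,1].$$

Take $V=[\widetilde V]_+$. This does not increase the span, and it preserves the inequality because rewards are nonnegative. ∎

**Lemma 6 (Local tests).** *Suppose every possible temporal difference has absolute value at most $D+1$. With probability at least $1-\delta$, for every test and every $n$, the first $n$ rounds of the test satisfy*

$$\max_a\sum\bar e_t(a)\le\sum e_t+\beta\sqrt n.$$

*Proof.* We use Theorem 1 of Neu (2015). With its anytime tuning, EXP3-IX has regret at most $C\sqrt{An}\log(A/\delta')$ after $n$ rounds, with probability at least $1-\delta'$, against adaptively chosen losses in $[0,1]$.

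To define a full loss vector, draw $b_t$ and an outcome for every learner action before drawing $a_t$. The Azuma–Hoeffding inequality replaces each action's total by the sum of its conditional means, with an error of no larger order. Rescale by $2D+2$, and take a union bound over at most $T$ tests and $T$ lengths. ∎

We choose $C_0$ large enough that also $\beta\ge2D+1$.

### A.2 Optimistic estimates

**Lemma 7.** *On the event of Lemma 6, Algorithm 1 satisfies $v_t\ge V$ for every subsolution $V$ and every $t$, and*

$$\sum_t\big((1-\gamma)V(s_t)-r_t\big)+\frac1{2H}\sum_t(v_t-V)(s_t)\le C\beta\sqrt{HST\log(2HT)}.$$

*Proof.* The estimates are nonincreasing, lie in $[0,H]$ and have span at most $D$. Hence $|e_t|\le D+1$.

Suppose that $v_t\ge V$ throughout a test at $s$. Then $\bar e_t(x(s))\ge V(s)-v_t(s)$, so Lemma 6 gives $u\ge V(s)$. Step 3 also preserves $v\ge V$, because $\operatorname{span}(V)\le D$. Induction proves the first claim.

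Now sum (1). The last term contributes at most $D$ for each closed test, plus $D$. By the closing rule, any test of length $n$ has $-\sum e_t\le2\beta\sqrt n+D+1$. Let $\bar d\ge0$ be the average of $(v_t-V)(s_t)$ over a test. The left side of the claimed inequality is then at most

$$D+\sum_{\text{tests}}\Big(3\beta\sqrt n-\frac{n\bar d}{2H}\Big).$$

Call a test *costly* if its summand is positive, that is, if $\beta/\sqrt n>\bar d/(6H)$.

For a closed test at $s$, let $d_0$ and $d_1$ be the values of $v(s)-V(s)$ at its start and just after it closes. The closing rule gives

$$0\le d_1\le\bar d-\beta/\sqrt n,\qquad\bar d\le d_0.$$

Thus $d_0\ge1/\sqrt T$ for every closed test, and $d_1\le(1-\frac1{6H})d_0$ for a costly one. Since $v(s)-V(s)$ starts at most at $H$ and never increases, each state has at most $2+6H\log(HT)$ costly tests, counting a possible open one. The test lengths sum to $T$, so the Cauchy–Schwarz inequality finishes the proof. ∎

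### A.3 Balanced estimates

**Lemma 8 (Balancing).** *Every distribution $p$ on $\mathcal F$ can be balanced. Any balanced choice satisfies $\operatorname{span}(v)\le D+1$ and $G\le2$, and all its possible temporal differences lie in $[-W,W]$.*

*Proof.* Consider the convex function

$$\Psi(v)=\frac{1-\gamma}2\,\mathbb E_p\Big[\big(\max_s[U(s)-v(s)]_+\big)^2\Big]+\frac\varepsilon S\sum_sv(s).$$

Since $U\ge0$, its first term is at least $\frac{1-\gamma}2[-\min v]_+^2$. Thus $\Psi$ is coercive and has a minimizer. Its subgradients are the vectors with coordinates $\varepsilon/S-\mathbb E_p[G(U)\sigma_U(s)]$, where each $\sigma_U$ is a probability vector on the maximizers of $U-v$. A zero subgradient gives (2).

By (2), each state $s$ maximizes $U-v$ for some $U$ with $U(s)>v(s)$. Hence $v(s)\le H$ and $v(s)-v(s')\le U(s)-U(s')\le D+1$. Summing (2) gives $\mathbb E_pG=\varepsilon$. Every $G(U)$ is at least $-(1-\gamma)\min v$, so $(1-\gamma)v\ge-1$. The bounds on $G$ and on the temporal differences follow. ∎

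**Lemma 9.** *With probability at least $1-\delta$, Algorithm 2 satisfies, for every subsolution $V$,*

$$\sum_t\big((1-\gamma)V(s_t)-r_t\big)\le3\varepsilon T+\frac2\lambda\log\frac{2|\mathcal F|}\delta+W+14W\log\frac2\delta.$$

*Proof.* Write $G_t$ for the function $G$ used at round $t$.

*The threshold.* The smallest threshold $\tau_{\min}$ is at most $\varepsilon/(4S)$. Every $z\in[0,2]$ satisfies $z\le\tau_{\min}+\sum_\tau\tau\mathbf 1\{z\ge\tau\}$, where the sum is over the $J$ thresholds. Step 1 ensures that $\mathbb E_{p_t}[G_t(U)\sigma_U(s_t)]\ge\varepsilon/(2S)$. Therefore $\tau_tq_t\ge\varepsilon/(4SJ)$, and the choice of $\lambda$ gives

$$AW\xi_t\le\tau_t/32.\tag{3}$$

Set $\zeta_t=\xi_t/(x_t(a_t)+\xi_t)$. Then $\xi_t/2\le\zeta_t\le1$.

*The weights.* Write $\lambda Z_t=X^+-X^-$, where

$$X^+=\lambda G_t(U)+\frac{\lambda w_t(U)}{q_t}(W-\tau_t)\in[0,\xi_t],\qquad X^-=\frac{\lambda w_t(U)}{q_t}\widehat\ell_t(\pi(s_t))\in[0,\zeta_t].$$

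Step 1 and the definition of $x_t$ give

$$\mathbb E_{p_t}X^+\le\lambda(2\varepsilon+W-\tau_t),\qquad\mathbb E_{p_t}X^-=\lambda(W-e_t)(1-\zeta_t).$$

Also $(\lambda Z_t)^2\le\xi_tX^++\zeta_tX^-$, whose mean under $p_t$ is at most $6\lambda W\zeta_t$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\log\mathbb E_{p_t}e^{\lambda Z_t}\le\lambda(2\varepsilon+e_t-\tau_t+8W\zeta_t).$$

Summing and using $p_T(U,\pi)\le1$, we obtain for every candidate

$$\sum_tZ_t(U,\pi)\le\frac{\log|\mathcal F|}\lambda+\sum_t(2\varepsilon+e_t-\tau_t+8W\zeta_t).\tag{4}$$

*Changes of the estimate.* Since $\lambda Z_t\in[-\zeta_t,2\zeta_t]$, round $t$ changes each normalized weight by a factor between $e^{-3\zeta_t}$ and $e^{3\zeta_t}$. A new balancing step requires the left side of (2) to have changed by a factor of two for some $s$. There are thus at most $5\sum_t\zeta_t$ such steps after the first. By the span bound in Lemma 8,

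$$\gamma\sum_t\big(v_t(s_{t+1})-v_t(s_t)\big)\le W+5W\sum_t\zeta_t.\tag{5}$$

*Concentration.* Fix a candidate, let $a=\pi(s_t)$, and put

$$z=\lambda w_t(U)(W-e_t)\mathbf 1\{a_t=a\}/q_t\in[0,\xi_t].$$

If $x_t(a)>0$, then $X^-\le z/(x_t(a)+z)\le\log(1+z/x_t(a))$. If $x_t(a)=0$, then $X^-=0$ almost surely. In both cases,

$$\mathbb E_te^{X^-}\le\exp\big(\lambda w_t(U)(W-\bar e_t(a))/q_t\big).$$

Apply Markov's inequality to the resulting supermartingale, and take a union bound. With probability at least $1-\delta/2$, every candidate satisfies

$$\sum_t\Big[G_t(U)+\frac{w_t(U)}{q_t}\big(\bar e_t(\pi(s_t))-\tau_t\big)\Big]\le\sum_tZ_t(U,\pi)+\frac1\lambda\log\frac{2|\mathcal F|}\delta.\tag{6}$$

Similarly, $\mathbb E_t\zeta_t\le A\xi_t$ implies $\mathbb E_te^{\zeta_t}\le e^{2A\xi_t}$. With probability at least $1-\delta/2$,

$$\sum_t\zeta_t\le2A\sum_t\xi_t+\log(2/\delta).\tag{7}$$

*The comparator.* Let $V$ be a subsolution with policy $x$. Round its coordinates down to multiples of $\lambda$ to obtain $U\in\mathcal V$.

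Suppose $w_t(U)>0$, and put $d=U(s_t)-v_t(s_t)$. Then $d=\max(U-v_t)$ and $(1-\gamma)d\ge\tau_t$. In particular, $v_t\ge V-\lambda-d$ at every state and $v_t(s_t)\le V(s_t)-d$. The subsolution inequality now gives

$$\bar e_t(x(s_t))\ge(1-\gamma)d-\lambda\ge\tau_t-\lambda.$$

Average (4) and (6) over policies $\pi$ with $\pi(s)\sim x(s)$. Using $\lambda/q_t\le\zeta_t$, we get

$$\sum_t\big(G_t(U)-e_t\big)\le2\varepsilon T+\frac2\lambda\log\frac{2|\mathcal F|}\delta+\sum_t(9W\zeta_t-\tau_t).$$

The first term on the right of (1) is at most $G_t(U)+\lambda\le G_t(U)+\varepsilon$. Summing (1) and using (5) therefore bounds the left side of the lemma by

$$3\varepsilon T+\frac2\lambda\log\frac{2|\mathcal F|}\delta+W+\sum_t(14W\zeta_t-\tau_t).$$

By (3) and (7), the final sum is at most $14W\log(2/\delta)$. ∎

### A.4 Combining the three regimes

If $M=H$, use Algorithm 1 and apply Lemmas 5 and 7 with $\gamma'=\gamma$.

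If $M=(T/(SA))^{1/3}$, run Algorithm 1 with $\gamma'=1-1/M\le\gamma$. The same lemmas give regret at most $DT/M+\widetilde{\mathcal O}(D\sqrt{MSAT})$, and $T/M=\sqrt{MSAT}$.

If $M=S$, run Algorithm 2 with $\gamma'=\min\{\gamma,1-1/T\}$ and $\varepsilon=\min\{1,WS\sqrt{A/T}\}$. When $\varepsilon=1$, the claim follows from $\overline{\operatorname{Reg}}_T\le T$. Otherwise, Lemma 5 costs at most $D$, and $\log|\mathcal F|\le S\log(A(1+T/\lambda))$. Lemma 9 then gives $\widetilde{\mathcal O}(DS\sqrt{AT})$. ∎

## Appendix B. Proof of Theorem 2

We first record the standard bandit argument of Auer et al. (2002).

**Lemma 10.** *Consider $k$ pulls of $n\ge2$ Bernoulli arms. One uniformly random arm has mean $\mu+\eta$ and the others have mean $\mu$, where $\eta=\frac18\sqrt{n/k}$ and both means lie in $[\frac14,\frac34]$. Every strategy misses the best arm at least $k/4$ times in expectation.*

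*Proof.* Let $k_i$ be the expected number of pulls of arm $i$ when all means equal $\mu$. The relative entropy between this experiment and the one in which $i$ is best is at most $\frac{16}3\eta^2k_i$. By Pinsker's inequality, arm $i$ is pulled at most $k_i+k\eta\sqrt{8k_i/3}$ times in expectation when it is best. The average over $i$ is at most $k/n+k/\sqrt{24}\le3k/4$. ∎

**Lemma 11 (Repeated searches).** *Let $d,m,k$ be positive integers with $k\ge m^22^dA$ and $2(d+1)m\le H$. There is a random game with $2^{d+1}+(m-1)(d+1)$ states that satisfies Assumption 1 with $D=2$ and returns to its initial state in cycles of $d+2$ rounds. Against a fixed sequence of opponent actions, every cycle has nonnegative expected regret, and the first $mk$ cycles have expected regret at least $\frac m{64}\sqrt{2^dAk}$.*

*Proof.* Set $\eta=\frac18\sqrt{2^dA/k}$, so that $m\eta\le\frac18$.

*The states.* Consider the positions of a complete binary tree of depth $d$. For each $j\in\{1,\dots,m\}$, independently draw a uniform root-to-leaf path $\Pi_j$ and a uniform action $\alpha_j$.

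Tree 1 places a distinct state at every position. Tree $j+1$ is obtained from tree $j$ by replacing the states on $\Pi_j$ with $d+1$ new states, whose names are fixed in advance. One further state, the *hub*, is the initial state.

For a state $s$ of tree $j$, let $\kappa(s)$ be the first $j'\ge j$ such that $\Pi_{j'}$ contains the position of $s$. Set $\kappa(s)=m+1$ if there is none. This number does not depend on which tree containing $s$ is used.

Whenever a state is replaced, so is its parent. An internal state therefore has the same two children in all trees that contain it. Its value of $\kappa$ is the smaller of theirs. The root of tree $j$ has $\kappa=j$.

*The game.* The opponent's actions are $b\in\{1,\dots,m\}$.

- At the hub, the reward is $\gamma^{d+1}\eta(b-1)$, and play moves to the root of tree $b$.
- At an internal state, the reward is zero. The learner's first action leads to the left child, and every other action leads to the right child.
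- At a leaf $s$, play returns to the hub, and the reward is Bernoulli with mean
$$\tfrac34-\eta\min\{b,\kappa(s)\}+\eta\,\mathbf 1\{b\ge\kappa(s)\text{ and }a=\alpha_{\kappa(s)}\}.$$

*The value.* Put $\omega(s)=\frac34-\eta(\kappa(s)-1)$. The reward matrix at a leaf has value $\omega(s)$. Indeed, the learner secures this by playing $\alpha_{\kappa(s)}$, or any action if $\kappa(s)=m+1$. The opponent holds the learner to it by playing $b=m$.

Define $g=\frac34\gamma^{d+1}/\sum_{l=0}^{d+1}\gamma^l$ and $h(\text{hub})=0$. For a state $s$ at depth $i$, define

$$h(s)=\gamma^{d-i}\omega(s)-g\sum_{l=0}^{d-i}\gamma^l.$$

The pair $(g,h)$ solves the Shapley equation. At a leaf, $g+h(s)=\omega(s)$. At an internal state, $\omega(s)$ is the larger of its children's values of $\omega$. At the hub, every $b$ gives $\gamma^{d+1}\eta(b-1)+\gamma h(\text{root of tree }b)=g$.

We have $|h|\le\frac34$. Replacing $(g,h)$ by $(g-(1-\gamma),h+1)$ preserves both the equation and $\rho^\star$. Thus Assumption 1 holds with $D=2$.

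*The regret.* The opponent plays $b=j$ throughout phase $j$, which consists of $k$ cycles. After phase $m$, it keeps playing $m$. In phase $j$, the leaf reward has mean $\frac34-j\eta$, plus $\eta$ if the learner follows $\Pi_j$ and then plays $\alpha_j$.

In such a successful cycle, every step has mean reward $g+h(s_t)-\gamma h(s_{t+1})$. Summing around the cycle shows that its mean regret is zero. Any other cycle has the same hub reward and a leaf mean smaller by $\eta$. At each depth, its value of $h$ is smaller by at most $m\eta$. Its mean regret is therefore at least

$$\eta-(1-\gamma)(d+1)m\eta\ge\eta/2.$$

Condition on the paths and actions drawn for earlier phases. Tree $j$ is then fixed, and the history before phase $j$ is independent of $(\Pi_j,\alpha_j)$. The observations in phase $j$ do not depend on the later draws. Phase $j$ is thus the experiment of Lemma 10 with $2^dA$ arms. The $m$ phases contribute at least $mk\eta/8$, as claimed. ∎

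*Proof of Theorem 2.* Put $d=\lfloor\log_2(S/8)\rfloor$. First suppose that $S\ge16$ and $M\ge2(d+2)$. Take

$$m=\Big\lfloor\frac M{2(d+2)}\Big\rfloor,\qquad k=\Big\lfloor\frac T{m(d+2)}\Big\rfloor\ge\frac TM\ge M^2SA.$$

Lemma 11 applies and uses at most $S$ states. Unreachable copies of the hub fill any remaining slots. An unfinished cycle lowers the regret by at most $m\eta$, which is at most half of $mk\eta/8$ because $k\ge16$. The expected regret is therefore at least $c\sqrt{MSAT}/(d+2)$, and some fixed game attains this bound.

In the remaining case, $M\le C\log(2S)$, so it suffices to prove a bound of $c\sqrt{SAT}$. Let the states be visited cyclically, whatever the actions. Place at each state an independent instance of Lemma 10 with $n=A$, $k=\lfloor T/S\rfloor$ and $\mu=\frac12$. Then $h^\star=0$ and $\rho^\star=\frac12+\eta$. The expected regret is at least $Sk\eta/4\ge c\sqrt{SAT}$. ∎

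## Appendix C. Proof of Theorem 3

### C.1 The minimax rate

For part 1, join the episodes into one trajectory with $\gamma=1$ and $T=NK$. Set $g^\star=V^\star(s_\circ)/N$, and set $h^\star(s)=V^\star(s)+(i-1)g^\star$ for $s$ in layer $i$. This solves the Shapley equation with $h^\star\in[0,N]^{\mathcal S}$. Apply Theorem 1 with $D=N$.

For part 2, let $M'=\min\{S,(K/(SA))^{1/3}\}$. Use Lemma 11 with $\gamma=1$ and

$$d=\lfloor\log_2(S/8)\rfloor,\qquad m=\Big\lceil\frac{M'}{4(d+1)}\Big\rceil,\qquad k=\lfloor K/m\rfloor.$$

Since $m\le M'$, we have $k\ge K/(2m)\ge m^22^dA$. The game has at most $S/2$ states, arranged in $d+2\le N$ layers. Pad each cycle to length $N$ with states of reward zero. The expected regret is at least $c\sqrt{mSAK}=\widetilde\Omega(\sqrt{M'SAK})$. ∎

### C.2 The inner procedure

For part 3, we work on the event of Lemma 6.

**Lemma 12.** *If $g\le V^\star(s_\circ)$, the inner procedure has shortfall $\sum_k(g-Y_k)\le R$ after any number of episodes up to $K$.*

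*Proof.* For $s$ in layer $i$, put $\theta(s)=V^\star(s)-(N-i+1)/K$. Just before a restart, $v(s_\circ)<\theta(s_\circ)$. Choose a state $s$ with $v(s)<\theta(s)$ in the deepest possible layer $i$, and charge the restart to $s$.

Estimates only decrease between restarts. Hence, at all times since the previous restart, every state of the next layer has satisfied $v_t\ge V^\star-(N-i)/K$. This also holds for the terminal value when $i=N$.

The estimate at $s$ has been lowered since the previous restart. Consider the last test that lowered it, and let $v^-$ be the estimate during that test. An optimal policy $x^\star$ satisfies

$$\bar e_t(x^\star(s))\ge V^\star(s)-(N-i)/K-v^-$$

in every round of the test. Lemma 6 and the closing rule show that the left sides have a negative sum. Consequently

$$v(s)<\theta(s)<\theta(s)+1/K<v^-.$$

The points $v(s)$ and $v^-$ are adjacent in the grid, and the restart bisects the cell between them. Thus each restart charged to $s$ halves a cell containing the fixed interval $[\theta(s),\theta(s)+1/K]$ in its interior. The initial cell has length $N$, so $s$ is charged at most $\lceil\log_2(NK)\rceil$ times. There are at most $F$ restarts.

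Each grid therefore has at most $F+2$ points, and there are at most $S(F+2)^2$ tests in total. A test of length $n$ has $-\sum e_t\le\beta\sqrt n+N+1\le2\beta\sqrt n$.

Within an episode, an update changes only the state just left. The temporal differences of episode $k$ thus sum to $Y_k-v(s_\circ)$, where $v(s_\circ)\ge g-N/K$ is the estimate at its start. Summing over episodes and applying the Cauchy–Schwarz inequality bounds the shortfall by

$$N+2\beta\sqrt{S(F+2)^2NK}=R.\qquad∎$$

### C.3 The outer search

By Lemma 12, a pass is aborted only if its current target exceeds $V^\star(s_\circ)$. Hence $z=\bar g-V^\star(s_\circ)$ stays in $[0,N]$ and never increases.

A stage has shortfall at most $R+N\le2R$ relative to its target, and therefore at most $3R$ relative to $\bar g$. A pass has at most $\ell=1+\log_2K$ stages. A pass of $n$ episodes thus has regret at most

$$3R\ell-nz.$$

If the pass is aborted in stage $i$, then $n\ge2^i$, so $z$ decreases by $R2^{-i}\ge R/n$. In particular, $z\ge R/K\ge N/K$ before every abort. If the pass also has positive regret, then $R/n>z/(3\ell)$, so $z$ shrinks by a factor of at least $1-1/(3\ell)$.

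At most $2+3\ell\log K$ passes therefore have positive regret, counting the last one. The total regret is

$$O(R\ell^3)=\widetilde{\mathcal O}\big((NS)^{3/2}\sqrt{AK}\big).\qquad∎$$

## Appendix D. Proof of Corollary 4

Against a stationary opponent $y$, the vector $\max_xV^{x,y}$ is a subsolution with $D=H$. Part 1 follows from Lemma 7.

For part 2, the second player uses rewards $1-r_t$ and estimates $v'_t$. Both players' estimates and test boundaries depend only on the states and rewards, so each player can compute all of them. Step 3 of Algorithm 1 has no effect when $D=H$.

Initialize $\widehat y$ arbitrarily. Whenever a test of the first player lowers $v(s)$, the second player sets $\widehat y(s)$ to the average of its own mixed actions during that test. Lemma 6 and the monotonicity of the estimates give $\max_aQ_v(s,a,\widehat y(s))\le v(s)$ after this update. The same inequality holds initially, when $v\equiv H$. It is preserved when other coordinates of $v$ decrease.

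Iterating the best-response Bellman operator therefore gives $\max_xV^{x,\widehat y_t}\le v_t$. The symmetric construction gives $\min_yV^{\widehat x_t,y}\ge H-v'_t$. The duality gap at $s_t$ is thus at most

$$(v_t-V^\star)(s_t)+\big(v'_t-(H-V^\star)\big)(s_t).$$

Apply Lemma 7 to the first player with subsolution $V^\star$, and to the second with $H-V^\star$. The two regrets sum to zero. Adding the two inequalities and multiplying by $2H/T$ proves part 2. ∎
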